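# Double Descent in Head Tuning from Two Integrations by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wang and Huang (2024) model head tuning as multivariate least squares on Gaussian features produced by a hidden Markov model. Their main theorem approximates the bias and variance of the overparametrized estimator by deterministic quantities. We give a short proof. Two Gaussian integrations by parts express the mean bias and variance through two unknown scalars, and the projection identities $\operatorname{Tr}\Pi=p-n$ and $\Pi^2=\Pi$ determine both. The proof needs no ridge regularization, local law, leave-one-out step or minimax comparison. It also accounts for the dependence between tokens. For a stable chain, the original error bounds hold when the hidden dimension is $O(\sqrt n)$, and a counterexample shows that this range cannot be enlarged.

## 1 Introduction

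In head tuning, a linear map is fitted on top of a frozen representation. Luo, Wang and Huang (2024), hereafter LWH, ask how its prediction risk depends on the representation size $p$ and the sample size $n$. Their main result, Theorem 2, treats $p>n$. Their proof passes through ridge regression and quotes estimates of Hastie et al. (2022), which assume independent samples and rest on the anisotropic local law of Knowles and Yin (2017).

We work directly with the projection $\Pi$ onto the kernel of the design $X$. Let $\Sigma$ be the feature covariance, and put $\tau=\mathbb E\operatorname{Tr}(XX^T)^{-1}$ and $v=\mathbb E\operatorname{Tr}\Sigma(X^TX)^+$. Integration by parts gives
$$\mathbb E\,\Pi\approx(I+\tau\Sigma)^{-1},\qquad \mathbb E\,\Pi\Sigma\Pi\approx(1+v)\,\Sigma(I+\tau\Sigma)^{-2}.$$
The trace of the first relation determines $\tau$. The trace of the second determines $v$, because $\operatorname{Tr}\Pi\Sigma\Pi=\operatorname{Tr}\Pi\Sigma$. This yields the bias and the variance together. The only other inputs are the Gaussian Poincaré inequality and a bound on the least singular value of a rectangular Gaussian matrix.

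### Related Work

**Double descent.** For independent samples, the risk formulas are those of Hastie et al. (2022). Cheng and Montanari (2024) obtain sharper estimates by adding one row at a time and differentiating a resolvent functional; see also Misiakiewicz and Saeed (2024). Han and Xu (2023) use the convex Gaussian min-max theorem. Bach (2024) and Atanasov et al. (2024a) give concise asymptotic derivations that start from random matrix limit theorems or free probability. Much of this literature allows non-Gaussian designs. The model of LWH is Gaussian, and our argument relies on that.

**Projections and pseudoinverses.** The closest argument we know is that of Dereziński et al. (2020). They also avoid regularization and start from $I-\mathbb E\Pi=\mathbb E[X^+X]$. They prove the first relation above by rank-one updates, with the scalar fixed by the trace. Combining integration by parts with the Poincaré inequality is a standard method for resolvents (Pastur and Shcherbina, 2011), and Chételat and Wells (2012) use Stein identities for pseudoinverses. Our simplification is to apply this method to $\Pi\Sigma\Pi$ itself and to close the equations by idempotence.

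**Dependent samples.** Temporal dependence can change the limiting risk. Atanasov et al. (2024b) and Moniri and Hassani (2024) show this for separable covariances, and Lahiry and Tieplova (2026) for blocks of autoregressive features. We determine how large the hidden dimension can be before the bounds of LWH fail.

## 2 Formulations and Notation

**Data distribution.** The design $X\in\mathbb R^{n\times p}$ has rows $x_0,\dots,x_{n-1}$. We treat both the setting of the estimates that LWH quote and the setting that they formulate. The parameter $r$ is the dimension that carries the dependence.

- *Independent rows* ($r=0$). The $x_i$ are i.i.d. $N(0,\Sigma)$.
- *Markov rows* ($r=d$). We have
$$z_i=z_{i-1}A+\varepsilon_i,\qquad x_i=z_iW+u_i,$$
with independent $z_0\sim N(0,I_d)$, $\varepsilon_i\sim N(0,\sigma_\varepsilon^2I_d)$ and $u_i\sim N(0,I_p)$. In matrix form, $X=ZW+U$. We set $\Sigma=\operatorname{Cov}(x_n)$. We assume that $\sum_{k\ge0}\|A^k\|$, $\|W\|$ and $\sigma_\varepsilon$ are at most a constant $M$.

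**Model setting.** We use the regression form in Section 3.1 of LWH: $Y=XB+\mathcal E$ with $B\in\mathbb R^{p\times d}$. The rows of $\mathcal E$ are i.i.d. $N(0,\Sigma_\epsilon)$ and independent of $X$. The fitted head and its risk are
$$\widehat B=(X^TX)^+X^TY,\qquad R_X=\mathbb E\big[\|x(\widehat B-B)\|^2\mid X\big],$$
where $x\sim N(0,\Sigma)$ is an independent test input. These independence conventions are implicit in the bias and variance formulas of LWH. We allow any $B$. Their choice is $B=\Sigma^{-1}W^T\operatorname{Cov}(z_n)A$.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For matrices, $O(\cdot)$ refers to the operator norm. Constants $C,c>0$ depend only on $M$ and the probability exponent $D$.

**Remark.** The printed statement of LWH needs three corrections.

1. The sums in their Assumption 1 and Definition 1 must be averages, as in Hastie et al. (2022). As printed, the assumption forces $p\le M^2$, which makes the theorem vacuous.
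2. The bias is quadratic in $B$ and the variance is linear in $\Sigma_\epsilon$, so their error bounds presuppose bounds on these matrices. We display this dependence.
3. For Markov rows, the theorem is false without conditions on the stability and dimension of the chain (Section 4).

## 3 Analysis

We record the bias-variance decomposition and then treat $p<n$ and $p>n$ in turn.

### 3.1 Foundational Preparation

**Lemma 1.** *Let $\Pi=I-X^+X$. Then $R_X=B_X+V_X$, where*
$$B_X=\operatorname{Tr}(B^T\Pi\Sigma\Pi B),\qquad V_X=\operatorname{Tr}(\Sigma_\epsilon)\operatorname{Tr}\big(\Sigma(X^TX)^+\big).$$

*Proof.* Insert $\widehat B-B=-\Pi B+X^+\mathcal E$ into $\|\Sigma^{1/2}(\widehat B-B)\|_F^2$. Then use $\mathbb E\mathcal E=0$, $\mathbb E\mathcal E\mathcal E^T=\operatorname{Tr}(\Sigma_\epsilon)I$ and $X^+(X^+)^T=(X^TX)^+$. ∎

### 3.2 Underparametrized Asymptotics

**Theorem 1.** *Let $n\to\infty$ with $p/n\to\gamma\in(0,1)$. Suppose the rows are independent with $\Sigma$ invertible, or Markov with $d=o(n)$. Then, almost surely,*
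$$R_X=\operatorname{Tr}(\Sigma_\epsilon)\Big(\frac{\gamma}{1-\gamma}+o(1)\Big).$$

Appendix B deduces this from Theorem 2.

### 3.3 Overparametrized Asymptotics

**Assumption 1.** The eigenvalues $s_i$ of $\Sigma$ lie in $[1/M,M]$, and $\gamma=p/n$ lies in $[1+1/M,M]$.

**Definition 1.** Let $c_0>0$ be the unique solution of
$$1-\frac1\gamma=\frac1p\sum_{i=1}^p\frac1{1+c_0\gamma s_i}.$$
Put $\tau_*=c_0\gamma$ and $P_*=(I+\tau_*\Sigma)^{-1}$, so that $\operatorname{Tr}P_*=p-n$.

**Definition 2.** The predicted bias and variance are
$$\mathscr B=(1+v_*)\operatorname{Tr}(B^T\Sigma P_*^2B),\qquad \mathscr V=v_*\operatorname{Tr}\Sigma_\epsilon,\qquad\text{where } v_*=\tau_*\frac{\operatorname{Tr}\Sigma^2P_*^2}{\operatorname{Tr}\Sigma P_*^2}.$$

**Theorem 2.** *Let Assumption 1 hold, and let $r\le(p-n)/2$. For every $D>0$ there is $C=C(M,D)$ such that, with probability at least $1-Cn^{-D}$,*
$$|B_X-\mathscr B|\le C\Big(\|B\|\,\|B\|_F\sqrt{\frac{\log n}{n}}+\frac{r+1}{n}\|B\|_F^2\Big),$$
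$$|V_X-\mathscr V|\le C\operatorname{Tr}(\Sigma_\epsilon)\,\frac{r+\sqrt{\log n}}{n}.$$

The proof is in Appendix A.

**Corollary 1 (Theorem 2 of LWH).** *Let Assumption 1 hold, with $\|B\|\le M$, $\operatorname{Tr}\Sigma_\epsilon\le M\sqrt n$ and $r\le M\sqrt n$. Then $R_X=B_X+V_X$ and, with probability at least $1-Cn^{-D}$,*
$$|B_X-\mathscr B|\le C\,\frac{\|B\|_F+1}{n^{1/4}},\qquad |V_X-\mathscr V|\le C\Big(\frac1{n^{1/4}}+1\Big).$$

*Proof.* We may take $n$ large, so Theorem 2 applies. Since $\|B\|_F\le M\sqrt{\min(p,d)}$, both designs satisfy $(r+1)\|B\|_F\le Cn^{3/4}$. Substitution gives both bounds. ∎

In the Markov model of LWH with bounded target noise covariance, $\|B\|$ and $\|\Sigma_\epsilon\|$ are bounded automatically. The three conditions then reduce to $d=O(\sqrt n)$. For fixed $d$, Theorem 2 improves the bias error to $O(\sqrt{\log n/n})$ and the variance error to $O(\sqrt{\log n}/n)$.

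## 4 Counterexamples

In place of simulations, we give two examples that mark the limits of the theorem.

**Data.** Take Markov rows with $p=3n$, $d\le n$, $W=[\,I_d\ \ 0\,]$, $A=\rho I_d$ and $\sigma_\varepsilon^2=1-\rho^2$. Then $\Sigma=I+W^TW$ satisfies Assumption 1, and the coefficient matrix of LWH is $B=\frac\rho2W^T$.

**Proposition 1.**

*(a) If $\rho=1/2$ and $d/\sqrt n\to\infty$, then $B_X-\mathscr B\ge cd^2/n$ with probability tending to one.*

*(b) If stability is dropped by taking $\rho=1$, and $d=1$, then $B_X$ has a nonconstant limit in law.*

The proof is in Appendix C.

**Results.** In (a), $(\|B\|_F+1)n^{-1/4}=o(d^2/n)$. The range $d=O(\sqrt n)$ in Corollary 1 is therefore optimal. In (b), no deterministic approximation can have vanishing error.

## 5 Conclusion

The bias and variance of the interpolating head follow from two integrations by parts and two traces. The same calculation covers independent and Markov rows.

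The method requires Gaussian features. It bypasses the auxiliary ridge theorem of LWH, which we do not reprove. The estimates for $B_X$ and $V_X$ concern $X$ alone, but identifying their sum with the risk uses the conventions of Section 2. We do not treat residuals or test tokens that are correlated with the training sequence.

# Appendix

## A Proof of Theorem 2

We may assume $n\ge n_0(M,D)$, since otherwise $Cn^{-D}\ge1$ for a suitable $C$. Put $\delta=(r+1)/n$ and
$$K=X^T(XX^T)^{-1},\qquad \kappa=\|K\|,\qquad Q=\Pi\Sigma\Pi,\qquad H_T=K^TTK\quad(T\in\{I,\Sigma\}).$$
Then $\Pi=I-KX$, $B_X=\operatorname{Tr}(B^TQB)$ and $V_X=\operatorname{Tr}(\Sigma_\epsilon)\operatorname{Tr}H_\Sigma$.

Let $\tilde X$ be an independent copy of $X$. A dot denotes the derivative at $X$ in the direction $\tilde X$. We use three classical facts. The first two hold for centered Gaussian $X$ and for functions in the Gaussian Sobolev space $W^{1,q}$, $q\ge2$.

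- **Integration by parts.** $\mathbb E[F(X)X]=\mathbb E[\dot F\tilde X]$.
- **Poincaré inequality in $L^q$** (Pisier, 1986). If the covariance of $X$, viewed as a vector in $\mathbb R^{np}$, has norm at most $\sigma^2$, then $\|f-\mathbb Ef\|_{L^q}\le C\sigma\sqrt q\,\big\|\|\nabla f\|_F\big\|_{L^q}$.
- **Least singular value** (Chen and Dongarra, 2005; Halko et al., 2011, Proposition 10.4). If $G$ is an $n\times m$ standard Gaussian matrix, $m\ge n+4$ and $t\ge1$, then
$$\mathbb P\Big(\|G^+\|\ge\frac{et\sqrt m}{m-n+1}\Big)\le t^{-(m-n+1)}.\tag{1}$$

Sections A.1 and A.2 give the complete proof for independent rows. Beyond Gaussianity, they use only properties (2) and (5) of the design. Section A.3 checks these for Markov rows.

### A.1 Proof of Theorem 2: Fluctuations

The design is a nondegenerate centered Gaussian matrix with
$$\|\operatorname{Cov}(X)\|\le C,\qquad \|\kappa\|_{L^q}\le Cn^{-1/2}\quad\text{for }1\le q\le(p-n)/4.\tag{2}$$
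For independent rows, write $X=G\Sigma^{1/2}$, note that $XX^T\succeq GG^T/M$, and integrate (1).

Differentiating $K$ and $\Pi$ gives the formulas of Golub and Pereyra (1973):
$$\dot K=\Pi\tilde X^TH_I-K\tilde XK,\qquad \dot\Pi=-K\tilde X\Pi-\Pi\tilde X^TK^T.\tag{3}$$
Thus $\|\dot K\|_F\le2\kappa^2\|\tilde X\|_F$ and $\|\dot\Pi\|_F\le2\kappa\|\tilde X\|_F$. Since $\|K\|_F\le\sqrt n\,\kappa$, we obtain for every deterministic $n\times n$ matrix $\Gamma$
$$\|\nabla\operatorname{Tr}(\Gamma H_T)\|_F\le C\|\Gamma\|\sqrt n\,\kappa^3,\qquad \|\nabla B_X\|_F\le C\kappa\|BB^T\|_F.$$
For $2\le q\le(p-n)/12$, the Poincaré inequality now gives
$$\|\operatorname{Tr}\Gamma(H_T-\mathbb EH_T)\|_{L^q}\le\frac{C\sqrt q}{n}\|\Gamma\|,\qquad \|B_X-\mathbb EB_X\|_{L^q}\le C\sqrt{\frac qn}\,\|B\|\,\|B\|_F.\tag{4}$$

The singularities at rank-deficient $X$ cause no difficulty, here or below. Almost surely, any $p-1$ columns of $X$ have rank $n$, so our functions are smooth along almost every line parallel to a coordinate axis. They and their gradients are bounded by cubic polynomials in $\kappa$. By (2), they belong to $W^{1,q}$.

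### A.2 Proof of Theorem 2: Bias and variance terms

Define the linear maps
$$\Phi(H)=\mathbb E_{\tilde X}[\tilde X^TH\tilde X],\qquad \Psi(J)=\mathbb E_{\tilde X}[\tilde XJ\tilde X].$$
For every $p\times n$ matrix $J$ and every deterministic unit vector $b$,
$$\|\Psi(J)\|\le Cn\delta\|J\|,\qquad \mathbb E\big\|\big(\Phi(H_T)-(\mathbb E\operatorname{Tr}H_T)\Sigma\big)b\big\|\le C\delta.\tag{5}$$
For independent rows, this follows from $\Psi(J)=J^T\Sigma$, $\Phi(H)=(\operatorname{Tr}H)\Sigma$ and (4).

**Two integrations by parts.** Take $F=K$ and then $F=\Pi\Sigma K$. By (3),
$$\mathbb E[I-\Pi]=\mathbb E\big[\Pi\,\Phi(H_I)-K\Psi(K)\big],$$
$$\mathbb E[\Pi\Sigma-Q]=\mathbb E\big[Q\,\Phi(H_I)-\Pi\,\Phi(H_\Sigma)-\Pi\Sigma K\Psi(K)-K\Psi(\Pi\Sigma K)\big].$$
Set $\tau=\mathbb E\operatorname{Tr}H_I$ and $v=\mathbb E\operatorname{Tr}H_\Sigma$. Both lie in $[0,C]$ by (2).

Each term containing $\Psi$ has expected norm at most $Cn\delta\,\mathbb E\kappa^2\le C\delta$. Since $\Pi$ and $Q$ are bounded, (5) lets us replace $\Phi(H_I)$ by $\tau\Sigma$ and $\Phi(H_\Sigma)$ by $v\Sigma$ at a cost of $O(\delta)$. Hence
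$$(\mathbb E\Pi)(I+\tau\Sigma)=I+O(\delta),\qquad (\mathbb EQ)(I+\tau\Sigma)=(1+v)(\mathbb E\Pi)\Sigma+O(\delta).$$
With $P=(I+\tau\Sigma)^{-1}$, this says
$$\mathbb E\Pi=P+O(\delta),\qquad \mathbb EQ=(1+v)\Sigma P^2+O(\delta).\tag{6}$$

**Two traces.** First, $\operatorname{Tr}\Pi=p-n=\operatorname{Tr}P_*$. So (6) gives
$$(\tau_*-\tau)\operatorname{Tr}(P\Sigma P_*)=\operatorname{Tr}(P-P_*)=O(n\delta).$$
From $p-n\le p/(1+\tau_*/M)$ we get $\tau_*\le M^2$. Thus $\operatorname{Tr}(P\Sigma P_*)\ge cn$, so $\tau=\tau_*+O(\delta)$ and we may replace $P$ by $P_*$ in (6).

Second, $\operatorname{Tr}Q=\operatorname{Tr}\Pi\Sigma$. So (6) gives
$$(1+v)\operatorname{Tr}\Sigma P_*^2=\operatorname{Tr}\Sigma P_*+O(n\delta)=(1+v_*)\operatorname{Tr}\Sigma P_*^2+O(n\delta),$$
where the last step uses $P_*=(I+\tau_*\Sigma)P_*^2$. Since $\operatorname{Tr}\Sigma P_*^2\ge cn$, we have $v=v_*+O(\delta)$. Therefore
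$$|\mathbb EB_X-\mathscr B|\le C\delta\|B\|_F^2,\qquad |\mathbb EV_X-\mathscr V|\le C\delta\operatorname{Tr}\Sigma_\epsilon.\tag{7}$$

Finally, apply (4) with $\Gamma=I$ and $q=2+D\log n$. By Markov's inequality, each deviation exceeds $e$ times its $L^q$ bound with probability at most $n^{-D}$. Together with (7), this proves the theorem for any design satisfying (2) and (5). ∎

### A.3 Proof of Theorem 2: Markov rows

**Property (2).** Let $\Theta$ have rows $z_0,\varepsilon_1,\dots,\varepsilon_{n-1}$, and let $L$ be the lower shift matrix. Then $Z=\sum_kL^k\Theta A^k$, so the linear map $\Theta\mapsto ZW$ has norm at most $M^2$. Hence $I\preceq\operatorname{Cov}(X)\preceq CI$.

Let $O$ consist of $p-d$ orthonormal columns in $\ker W$. Then $G=XO=UO$ is standard Gaussian and $XX^T\succeq GG^T$. Since $p-d-n\ge(p-n)/2$, integrating (1) gives (2), and with it (4).

**The average covariance.** With $\Sigma_\infty=\sigma_\varepsilon^2\sum_{k\ge0}(A^k)^TA^k$, we have
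$$\operatorname{Cov}(z_i)=\Sigma_\infty+(A^i)^T(I-\Sigma_\infty)A^i.$$
Also $(i+1)\|A^i\|\le\sum_{k\le i}\|A^k\|\|A^{i-k}\|\le M^2$. Thus $\|\operatorname{Cov}(x_i)-\Sigma\|\le C/(i+1)^2$ for $i\le n$, and summing gives
$$\|\Phi(I)-n\Sigma\|\le C.\tag{8}$$

**Property (5).** Fix a unit vector $b$, and let $\mathcal S$ be the span of $b$ and the columns of $W^T$. It has dimension at most $d+1$. If $a\perp\mathcal S$, then $Xa=Ua$ is independent of $Xb$.

For a unit vector $w\in\mathbb R^n$,
$$w^T\Psi(J)b=\operatorname{Tr}\big(J\,\mathbb E[Xb\,w^TX]\big).$$
The matrix $\mathbb E[Xb\,w^TX]$ has norm at most $C$ by (2). It vanishes on $\mathcal S^\perp$, so its rank is at most $d+1$. This proves the bound on $\Psi$.

Similarly, for a unit vector $a\in\mathbb R^p$, we have $a^T\Phi(H)b=\operatorname{Tr}(H\Gamma_a)$ with $\Gamma_a=\mathbb E[Xb(Xa)^T]$. Here $\|\Gamma_a\|\le C$, so $\|\Phi(H)\|\le C\|H\|_*$. Moreover $\Gamma_a=0$ for $a\perp\mathcal S$, so applying (4) along an orthonormal basis of $\mathcal S$ gives
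$$\mathbb E\|\Phi(H_T-\mathbb EH_T)b\|\le C\delta.\tag{9}$$

It remains to treat $\Phi(\mathbb EH_T)$. Write $H_T=(XX^T)^{-1}(XTX^T)(XX^T)^{-1}$, and let $H_T^0$ be the same expression with $U$ in place of $X$. Each of the three factors changes by a matrix of rank at most $2d$. So $H_T-H_T^0$ has rank at most $6d$ and norm at most $C(\kappa^2+\|U^+\|^2)$. By rotation invariance and (1), $\mathbb EH_T^0=hI$ with $0\le h\le C/n$. Hence $\mathbb EH_T=hI+\Delta$ with $\|\Delta\|_*\le C\delta$. By (8),
$$\Phi(\mathbb EH_T)-(\operatorname{Tr}\mathbb EH_T)\Sigma=h\big(\Phi(I)-n\Sigma\big)+\Phi(\Delta)-(\operatorname{Tr}\Delta)\Sigma=O(\delta).$$
Together with (9), this proves (5). ∎

## B Proof of Theorem 1

Since $\Pi=0$, it suffices to find the limit of $\operatorname{Tr}\Sigma(X^TX)^{-1}$. For independent rows this equals $\operatorname{Tr}(G^TG)^{-1}$, where $G$ is standard Gaussian. Apply Theorem 2 to the design $G^T$, with identity covariance and $D=2$. Here $v_*=p/(n-p)$, so the Borel–Cantelli lemma gives the limit $\gamma/(1-\gamma)$.

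For Markov rows, condition on $Z$ and project the columns of $X$ onto $n-d$ orthonormal directions orthogonal to the columns of $Z$. The result is an $(n-d)\times p$ standard Gaussian matrix. By (1) with $t=2$ and Borel–Cantelli, $\|(X^TX)^{-1}\|=O(1/n)$ almost surely, and the same holds for $U$. The matrix $\Sigma(X^TX)^{-1}-(U^TU)^{-1}$ has rank at most $3d$, so its trace is $O(d/n)=o(1)$. The independent case, applied to $U$, finishes the proof. ∎

## C Proof of Proposition 1

Split $X=[X_1\ X_2]$ after $d$ columns. The block $X_2$ is standard Gaussian and independent of $X_1$. By the Woodbury identity, the upper left $d\times d$ block of $\Pi$ is
$$\Pi_{11}=\big(I+X_1^T(X_2X_2^T)^{-1}X_1\big)^{-1}.$$
Write $X_1=OS^{1/2}$, where $S=X_1^TX_1$ and $O$ has orthonormal columns, and put $\Omega=O^T(X_2X_2^T)^{-1}O$. By rotation invariance, the conditional law of $\Omega$ given $X_1$ does not depend on $X_1$. With $f(t)=(1+t)^{-1}+(1+t)^{-2}$,
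$$B_X=\frac{\rho^2}4\operatorname{Tr}(\Pi_{11}+\Pi_{11}^2)=\frac{\rho^2}4\operatorname{Tr}f(N),\qquad N=\Omega^{1/2}S\Omega^{1/2}.$$

**Part (a).** The columns of $X_1$ are i.i.d. with covariance $I+(2^{-|i-k|})_{i,k}$. Its eigenvalues $\lambda_i$ lie in $[1,4]$, have average $2$, and satisfy $\sum_i(\lambda_i-2)^2\ge(n-1)/2$. We may therefore take $S=\sum_i\lambda_ig_ig_i^T$, with $g_i$ i.i.d. $N(0,I_d)$ and independent of $\Omega$.

Put $S'=2\sum_ig_ig_i^T$ and $N'=\Omega^{1/2}S'\Omega^{1/2}$. These correspond to a design $X'$ with independent rows and the same $\Sigma$. Exchangeability gives $\mathbb E[S\mid S',\Omega]=S'$, so
$$16(\mathbb EB_X-\mathbb EB_{X'})=\mathbb E\operatorname{Tr}\big[f(N)-f(N')-f'(N')(N-N')\big].$$
As in the proof of Klein's inequality, expand in the orthonormal eigenpairs $(\alpha_j,a_j)$ of $N$ and $(\beta_k,b_k)$ of $N'$. The trace becomes
$$\sum_{j,k}(a_j^Tb_k)^2\big[f(\alpha_j)-f(\beta_k)-f'(\beta_k)(\alpha_j-\beta_k)\big].$$
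Since $f''>0$ on $[0,\infty)$, this is nonnegative, and it is at least $c\|N-N'\|_F^2$ whenever $\|N\|,\|N'\|\le C$.

For $k\le m$, the singular values of a $k\times m$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So, outside an event of probability $Ce^{-cn}$, we have $cI\preceq n\Omega\preceq CI$ and $\|S\|,\|S'\|\le Cn$. There the trace is at least $cn^{-2}\|S-S'\|_F^2$. Moreover,
$$\mathbb E\|S-S'\|_F^2=d(d+1)\sum_i(\lambda_i-2)^2\ge cnd^2.$$
The exceptional event contributes $o(1)$ to this expectation by Cauchy–Schwarz, because the fourth moment is polynomial in $n$. Hence $\mathbb EB_X-\mathbb EB_{X'}\ge cd^2/n$.

By (7), $\mathbb EB_{X'}=\mathscr B+O(d/n)$. By (4), $B_X=\mathbb EB_X+O(\sqrt{d\log n/n})$ with probability tending to one. Both errors are $o(d^2/n)$, which proves (a).

**Part (b).** Here $z_i=z_0$ for all $i$, so $S/n\to1+z_0^2$ in probability. Also $1/\Omega\sim\chi^2_{2n}$. Thus $B_X$ converges in law to $\frac14f\big((1+z_0^2)/2\big)$, which is not constant. ∎
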